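# Second-Order Identification of Stochastic Frontiers under Independent Symmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper measures what a misspecified inefficiency distribution costs in a stochastic frontier model when the noise distribution is unknown. The noise is independent of inefficiency and symmetric, and its characteristic function vanishes on no interval. The inefficiency density lies within a small uniform distance $c$ of a regular benchmark, such as the half-normal or the exponential. We show that every identified set for the frontier then has diameter $O(c^2)$. Up to logarithms, the same holds for mean technical efficiency and, when the noise density has a derivative bounded in $L^2$, for conditional technical efficiency. For positive log-concave benchmarks, the exponent two is sharp in the worst case over data distributions, even if the noise is nearly normal. For a known benchmark of this kind and a polynomial lower bound on the noise characteristic function, we find the minimax risk of frontier estimation up to logarithms. Finally, if the data are exactly Normal–Truncated Normal, independence alone gives point identification for all small $c$. This fails in the Normal–Exponential case.

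**Keywords:** Stochastic Frontier Analysis, Breakdown Frontier, Partial Identification, Symmetric Noise, Minimax Estimation.

## 1. Introduction

This paper asks what can be learned about a production frontier when the inefficiency distribution is only approximately known and the noise distribution is not known at all. The model of Aigner, Lovell and Schmidt (1977) and Meeusen and van den Broeck (1977) combines two kinds of assumptions. The first kind says what noise is: a symmetric disturbance, independent of inefficiency. The second kind assigns parametric densities to the two components, largely for convenience. We keep the first kind and relax the second.

Acerenza and Rosas (2026) bring the breakdown analysis of Masten and Poirier (2020) to this model. They allow the inefficiency and noise densities to differ from their benchmarks by $c$ and $b$ in the uniform norm. Their lower bound on technical efficiency falls at least linearly in both distances. A conclusion that holds with margin $d$ is therefore certified only for $c$ and $b$ of order $d$. Their bounds keep the technological frontier at its benchmark value, and they do not exploit symmetry, independence, or the requirement that an alternative model reproduce the data.

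Several other papers weaken the distributional assumptions. Hall and Simar (2002) estimate a frontier when the noise variance is small. Schwarz and Van Bellegem (2010) and Kneip, Simar and Van Keilegom (2015) keep normal noise and leave the other component nonparametric. The closest work allows unknown symmetric noise. Delaigle and Hall (2016) exploit the fact that such noise preserves the phase of a characteristic function. Florens, Simar and Van Keilegom (2020) identify and estimate a frontier with inefficiency in a Laguerre family. In signal processing, Hayes, Lim and Oppenheim (1980) show that symmetric factors are the obstacle to recovering a finite sequence from its phase. These papers give conditions for uniqueness. To our knowledge, the size of the identified set in a uniform neighborhood of a benchmark has not been determined.

Our main result is that this size is quadratic. Suppose the benchmark is regular in the sense of Assumption 1, positive and log-concave. Suppose the noise is independent and symmetric, with a characteristic function that vanishes on no interval. Let $W(c,b)$ be the largest difference between the frontiers of two admissible models that generate the same data. For small $c$ and every $b\in[\sqrt c,\infty]$, Theorems 1 and 2 give

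$$
\frac{c^2}{C\log^4(1/c)}\;\le\;W(c,b)\;\le\;Cc^2 .
$$

The same exponent governs mean efficiency and, under a smoothness condition on the noise, conditional efficiency.

This matters for two reasons. First, a conclusion with margin $d$ survives misspecification of order about $\sqrt d$ in the inefficiency density, however far the noise is from normal. In local sensitivity analysis, the worst-case bias of a given estimator is typically proportional to the size of the misspecification (Armstrong and Kolesár, 2021; Bonhomme and Weidner, 2022). Here the data distribution contains enough information to remove the whole first-order effect. Second, the remaining effect cannot be removed. No uniform neighborhood of the half-normal density, however small, guarantees point identification. This is so even though every density in a small neighborhood jumps at the frontier.

Two further results complete the analysis. Theorem 3 gives an estimator that is minimax up to logarithms when the benchmark is known and the noise characteristic function has a polynomial lower bound. Theorem 4 shows that, when the data are exactly Normal–Truncated Normal, a small $c$ and independence give point identification even without symmetry.

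Section 2 sets out the framework and presents the bounds, the breakdown frontier and the estimator. Section 3 treats data that follow a benchmark model exactly. Section 4 discusses extensions and Section 5 concludes. Proofs and auxiliary results are in the appendices.

## 2. Framework

### 2.1 Basic set-up and the parameters of interest

We work at a fixed value of the inputs. Log output is

$$
y=a+v-u,
$$

where $a$ is the value of the frontier, $v$ is noise, and $u\ge0$ is inefficiency. A *structure* consists of $a$, the density $f$ of $u$, and the law of $v$. Two structures are *equivalent* if they give $y$ the same distribution. We write $p$ for the density of $y$, and $g$ for the density of $v$ when it exists.

The parameters of interest are the frontier $a$, the mean technical efficiency $\overline{TE}=E[e^{-u}]$, and the conditional technical efficiency

$$
TE(y)=E[e^{-u}\mid y]=\frac1{p(y)}\int_0^\infty e^{-u}g(y-a+u)f(u)\,du .
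$$

The last one is the parameter of Acerenza and Rosas (2026). We index it by output because the composite error $y-a$ changes when the frontier moves.

For an integrable function $k$, let $\varphi_k(z)=\int e^{izx}k(x)\,dx$. Let $\psi$ denote the characteristic function of $v$. Inefficiency densities are extended by zero to the negative half-line.

### 2.2 The distributional assumptions and their relaxation

**Assumption 1 (Regular benchmarks).** $\mathcal F$ is a set of twice continuously differentiable densities on $[0,\infty)$. For some $A\ge1$, every $f_0\in\mathcal F$ satisfies

$$
f_0(u)+|f_0'(u)|+|f_0''(u)|\le Ae^{-u/A}\quad(u\ge0),\qquad |\varphi_{f_0}(z)|\ge\frac1{A(1+|z|)}\quad(\operatorname{Im}z\ge0).
$$

Given the first condition, the second holds for some $A$ exactly when $f_0(0)>0$ and $\varphi_{f_0}$ has no zero in the closed upper half-plane. This is true of every strictly decreasing density, because $\int_0^\infty\sin(tu)e^{-su}f_0(u)\,du>0$ for $t>0$ and $s\ge0$.

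Assumption 1 therefore covers the half-normal, the exponential, and the truncated normal with location $\mu\le0$. The set $\mathcal F$ may contain all three families, with parameters ranging over compact sets. Neither the family nor its parameters need be known.

Let $g_0$ be the $N(0,\sigma_v^2)$ density.

**Assumption 2 (Relaxed model).** For given $c>0$ and $b\in(0,\infty]$:

1. $v$ is independent of $u$ and symmetric about zero, and $\psi$ vanishes on no interval.
2. $\sup_{u\ge0}|f(u)-f_0(u)|\le c$ for some $f_0\in\mathcal F$.
3. If $b<\infty$, then $v$ has a density with $\sup_v|g(v)-g_0(v)|\le b$.

Let $\mathcal S(c,b)$ be the set of these structures. The distances are those of Acerenza and Rosas (2026). Our model is narrower than theirs because of part 1, and wider because the frontier is free. The condition on $\psi$ holds if $v$ has a finite exponential moment, is infinitely divisible, or is a scale mixture of normals.

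Throughout, $L=\log(1/c)$. The letter $C$ denotes a positive constant that may change from line to line.

### 2.3 Bounds for the parameters of interest

**Theorem 1.** Under Assumption 1, there are $c_0>0$ and $C$, depending only on $A$, with the following property. If $c\le c_0$ and $S_1,S_2\in\mathcal S(c,\infty)$ are equivalent, then

$$
|a_1-a_2|\le Cc^2,\qquad |\overline{TE}_1-\overline{TE}_2|\le Cc^2L^2 .
$$

If both noise densities are absolutely continuous with $\|g_j'\|_2\le K$, then, wherever $p(y)>0$,

$$
|TE_1(y)-TE_2(y)|\le\frac{C(1+K)\,c^2L^2}{p(y)} .
$$

The reason for the square is as follows. Equivalence forces the difference between independent draws from $f_1$ and $f_2$ to be symmetric about $a_1-a_2$. Under the benchmarks, the density of that difference has a kink at zero. Terms that are linear in the two perturbations are too flat to relocate the kink. Only the product of the perturbations can do so.

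### 2.4 Sharpness and the breakdown frontier

The next theorem shows that the product of the perturbations can in fact move the frontier.

**Theorem 2.** Let $\mathcal F=\{f_0\}$ satisfy Assumption 1, with $f_0$ positive and log-concave on $[0,\infty)$. For every sufficiently small $c$, there are equivalent structures $S_1,S_2\in\mathcal S(c,\sqrt c)$ with $\|g_j'\|_2\le C$ and

$$
\delta:=a_1-a_2\ge\frac{c^2}{CL^4}.
$$

Their efficiencies satisfy

$$
\Big|\log\frac{\overline{TE}_1}{\overline{TE}_2}+\delta\Big|\le Cc\delta,\qquad |TE_1(y)-e^{-\delta}TE_2(y)|\le\frac{Cc\delta}{p(y)} .
$$

The constants depend only on $f_0$ and $\sigma_v$.

All three bounds of Theorem 1 are thus attained up to powers of $L$. The two structures generate exactly the same distribution. That distribution is close to the benchmark distribution but need not equal it, so sharpness is a worst-case statement. The noise characteristic functions in the construction have isolated real zeros. We do not claim sharpness if such zeros are ruled out.

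Now fix the distribution of the data and consider the conclusion $\overline{TE}\ge\tau$. Its *robust region* $RR(\tau)$ is the set of $(c,b)$ for which every structure in $\mathcal S(c,b)$ that generates the data satisfies the conclusion. The *breakdown frontier* is the boundary of this region. The two theorems give the following at once.

**Corollary 1.** Let $c$ be sufficiently small.

1. Under Assumption 1, suppose that a structure in $\mathcal S(c,\infty)$ generates the data and has $\overline{TE}=\tau+d$. If $d\ge Cc^2L^2$, then $(c,b)\in RR(\tau)$ for every $b\in(0,\infty]$.
2. In the setting of Theorem 2, let $0\le d\le c^2/(CL^4)$. There is a structure in $\mathcal S(c,\sqrt c)$ such that, for the data it generates and $\tau=\overline{TE}-d$, no pair $(c,b)$ with $b\ge\sqrt c$ belongs to $RR(\tau)$.

In the worst case, then, breakdown occurs at $c=d^{1/2+o(1)}$ for every fixed $b>0$. At this level of precision there is no trade-off between the two relaxations.

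### 2.5 Estimation of the frontier

Let $y_1,\dots,y_n$ be i.i.d., let $\mathcal F=\{f_0\}$ be known, and suppose that $|a|\le1$. Put $R_c=\rho/(cL)$, where $\rho>0$ is the constant in Lemma 1.

For $\beta\ge2$ and $\kappa>0$, let $\mathcal M$ be the set of structures in $\mathcal S(c,\infty)$ with $|a|\le1$ and

$$
|\psi(t)|\ge\kappa(1+|t|)^{-\beta}\qquad\text{for }|t|\le2R_c .
$$

Laplace noise corresponds to $\beta=2$. Fix a smooth probability density $\omega$ supported in $[1,2]$, and define

$$
Z_n(t)=\varphi_{f_0}(t)\,\frac1n\sum_{k=1}^ne^{ity_k},\qquad \tilde a=\operatorname{Arg}Z_n(1),\qquad R=\min\Big\{R_c,\ \max\big\{1,(nc^2)^{1/(2\beta+1)}\big\}\Big\}.
$$

Here $\operatorname{Arg}$ is the principal argument, with $\operatorname{Arg}0=0$. The estimator corrects the pilot $\tilde a$ by averaging the empirical phase over a band of frequencies:

$$
\hat a=\tilde a+\int\frac{\omega(t/R)}{Rt}\operatorname{Arg}\big(e^{-i\tilde at}Z_n(t)\big)\,dt .
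$$

**Theorem 3.** Let $f_0$ be as in Theorem 2, let $\beta\ge2$, and let $\kappa$ be sufficiently small. Define

$$
r_n(c)=n^{-1/2}+c^{\frac{2\beta-1}{2\beta+1}}\,n^{-\frac1{2\beta+1}} .
$$

For all $n\ge1$ and all sufficiently small $c$,

$$
\frac{r_n(c)+c^2L^{-4}}C\;\le\;\inf_{\check a}\sup_{\mathcal M}E|\check a-a|\;\le\;\sup_{\mathcal M}E|\hat a-a|\;\le\;C\{r_n(c)+c^2L\}.
$$

The infimum is over all estimators, and $C$ depends only on $f_0$, $\beta$ and $\kappa$.

The term $r_n(c)$ is of the kind that arises when a jump is located under known noise (Neumann, 1997). Its lower bound is proved with one fixed noise law. The additional cost of not knowing the noise is $c^{2+o(1)}$.

The risk is of smaller order than $c$ whenever $c\to0$ and $nc^2\to\infty$. This gain requires frequencies at which $\psi$ is not too small. With normal noise, the sample sizes needed to reach the limit in Theorem 1 would be extremely large.

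## 3. An application to the Normal–Truncated Normal and Normal–Exponential models

Suppose now that a benchmark model fits exactly. That is, $y$ has the law of $a_0+v_0-u_0$, where $v_0\sim g_0$ and $u_0\sim f_0$ are independent. We keep independence and drop every other assumption on the noise, including symmetry.

**Theorem 4.**

1. Let $f_0$ be truncated normal with arbitrary location and scale, which includes the half-normal. There is $c^*>0$, depending on $f_0$ and $\sigma_v$, with the following property. If $y$ has the law of $\xi-u$, where $\xi$ is any random variable independent of $u\ge0$ and $\sup|f-f_0|\le c^*$, then $f=f_0$ almost everywhere and $\xi\sim N(a_0,\sigma_v^2)$.
2. Let $f_0$ be exponential, with mean efficiency $\overline{TE}_0$. For every small $\epsilon$ of either sign, $y$ has the law of $a_0+v-u$, where $u$ and $v$ are independent, $\sup|f-f_0|+\sup|g-g_0|\le C|\epsilon|$, and
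$$
\overline{TE}=\overline{TE}_0\{1-(1-e^{-1})\epsilon+O(\epsilon^2)\}.
$$

Part 1 is a local analogue of Cramér's (1936) theorem on the components of a normal law. Part 2 uses a classical device from the same theory, in which a normal component absorbs a signed factor (Linnik and Ostrovskii, 1977).

Acerenza and Rosas (2026) report that the conclusion "efficiency is at least its benchmark value" has a degenerate breakdown frontier in each of their three specifications. Independence and exact fit separate these cases. With truncated normal or half-normal inefficiency, every benchmark conclusion about efficiency holds on the whole strip $[0,c^*]\times[0,\infty]$. With exponential inefficiency, the benchmark conclusion about mean efficiency fails for all $c,b>0$. Our proof gives only a small value of $c^*$, and we have not determined the best one.

## 4. Further remarks

### 4.1 Relaxing symmetry or independence

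The quadratic bound needs both symmetry and independence.

**Proposition 1.** Let $f_0$ satisfy Assumption 1, and weaken Assumption 2 in either of two ways:

- (a) Replace symmetry by $E[v]=0$.
- (b) Drop independence, and require the conditional density of $v$ given $u$ to be symmetric and within $b$ of $g_0$.

In either case, for small $\min(c,b)$, there are equivalent models whose frontiers differ by $\min(c,b)/C$.

### 4.2 Heteroskedasticity and endogenous inputs

Theorem 1 can be applied separately at each input value $x$. It then needs independence and symmetry only conditionally on $x$. The noise law, the benchmark and the perturbation may all vary with $x$, and the frontier needs no functional form. Heteroskedasticity and dependence between inefficiency and inputs therefore require no further sensitivity parameters, provided each conditional inefficiency density is within $c$ of $\mathcal F$.

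### 4.3 Panel-data models

A symmetric random effect that is independent of the other components can be absorbed into $v$. The results then apply period by period, provided the combined noise satisfies Assumption 2. They do not extend to first differences of i.i.d. errors. Such differences are symmetric, so the phase used here is lost. Zhang (2026) studies the information that remains after unrestricted fixed effects are removed.

## 5. Conclusions

With independent symmetric noise whose characteristic function vanishes on no interval, a small uniform error $c$ in a regular inefficiency benchmark leaves an ambiguity of at most $Cc^2$ in the frontier. For the half-normal and exponential benchmarks, among others, the worst-case ambiguity is $c^{2+o(1)}$. This remains so if the noise is confined to a small neighborhood of the normal density, and it becomes first order if either symmetry or independence is dropped.

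Two questions remain open. One is the exact power of the logarithm between Theorems 1 and 2. The other is the largest admissible $c^*$ in Theorem 4.

## Appendix A. Proofs of the main results

The proofs use Lemmas 1 and 2 of Appendix B. We write $\varphi_j=\varphi_{f_j}$ and

$$
D=\{z:\operatorname{Im}z\ge0,\ |z|\le2R_c\}.
$$

We always take $c$ small enough that $R_c\ge2$.

### Proof of Theorem 1

Write $f_j=f_{0j}+e_j$, with $f_{0j}\in\mathcal F$ and $\|e_j\|_\infty\le c$. Put $J_j=f_{0j}(0)$. Label the structures so that $\delta=a_1-a_2\ge0$. Equating the characteristic functions of $-y$ gives

$$
e^{-ia_1t}\varphi_1(t)\psi_1(t)=e^{-ia_2t}\varphi_2(t)\psi_2(t).\tag{A.1}
$$

Multiply by $e^{ia_2t}\overline{\varphi_2(t)}$. Both $\psi_j$ are real, and $\psi_1\ne0$ on a dense set. By continuity,

$$
\operatorname{Im}\{e^{-i\delta t}\varphi_1(t)\overline{\varphi_2(t)}\}=0\qquad\text{for all real }t.\tag{A.2}
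$$

**Step 1: reflection.** On $D$ define

$$
\ell(z)=-i\delta z+\log\{\varphi_1(z)/\varphi_2(z)\},
$$

using the continuous branch with $\ell(0)=0$. By Lemma 1(c), $\ell$ is analytic in the interior of $D$ and $|\ell(z)+i\delta z|\le C$.

By (A.2), $\operatorname{Im}\ell\in\pi\mathbb Z$ on $[-2R_c,2R_c]$. Continuity then gives $\operatorname{Im}\ell=0$ there. Evaluating at $2R_c$ shows that $\delta R_c\le C$. Hence $\delta\le CcL$, and $|\ell|\le C$ on $D$.

On the real segment, $\ell=\log|\varphi_1/\varphi_2|$ is even. By the Schwarz reflection principle, $\ell$ extends to an even analytic function on $|z|<2R_c$, bounded by $C$ and vanishing at zero. Cauchy's estimates give

$$
|\ell(z)|\le C|z|^2R_c^{-2},\qquad|\ell'(z)|\le C|z|R_c^{-2}\qquad(|z|\le3R_c/2).\tag{A.3}
$$

**Step 2: the frontier.** We may assume $\delta>0$. Let $1\le r\le1/(2\delta)$. By Lemma 1(a), for $t\in[r,2r]$,

$$
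\varphi_1\overline{\varphi_2}=\frac{J_1J_2}{t^2}+O(t^{-3})+\varphi_{e_1}\overline{\varphi_{f_{02}}}+\varphi_{f_{01}}\overline{\varphi_{e_2}}+\varphi_{e_1}\overline{\varphi_{e_2}} .
$$

Insert this in (A.2) and integrate against $\omega(t/r)$, with $\omega$ as in Section 2.5. Since $\delta t\le1$, the first term contributes in absolute value

$$
J_1J_2\int\omega(t/r)\frac{\sin\delta t}{t^2}\,dt\ge\frac\delta C .
$$

The second term contributes $O(r^{-2})$. The third and fourth contribute $O(c/r)$, by Lemma 1(d) with $B=C/r$. Therefore

$$
\delta\le C\Big\{\frac1{r^2}+\frac cr+\int_r^{2r}\big(|\varphi_{e_1}|^2+|\varphi_{e_2}|^2\big)dt\Big\}.\tag{A.4}
$$

By Plancherel's theorem and Lemma 1(b), the same integral taken over the whole line is at most $Cc^2L$.

First take $r=1/(2\delta)$, which is at least one by Step 1. Then $\delta\le C(\delta^2+c\delta+c^2L)$. Since $\delta\le CcL$, the first two terms can be absorbed, and $\delta\le Cc^2L$.

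It follows that (A.4) applies to $r=2^k/c$ for every integer $0\le k\le L$, because $2r\delta\le Cc^{1-\log2}L\le1$ for small $c$. The intervals $[r,2r)$ are disjoint, and there are at least $L$ of them. Averaging (A.4) over these values gives $\delta\le Cc^2$.

**Step 3: efficiency.** Since $\overline{TE}_j=\varphi_j(i)$,

$$
\overline{TE}_1/\overline{TE}_2=\exp\{-\delta+\ell(i)\}.\tag{A.5}
$$

Together with (A.3), this proves the second bound.

For the third bound, put

$$
\Gamma_j(t)=\int e^{-ity}p(y)TE_j(y)\,dy=e^{-ia_jt}\psi_j(t)\varphi_j(t+i).
$$

For $|t|\le R_c$, equation (A.1) reads $\psi_2=e^{\ell}\psi_1$. Hence

$$
\Gamma_1(t)=\Gamma_2(t)\exp\{-\delta+\ell(t+i)-\ell(t)\}.\tag{A.6}
$$

On this range, $|\varphi_2(t+i)|\le C/(1+|t|)$ by Lemma 1. Also, $|\ell(t+i)-\ell(t)|\le C(1+|t|)R_c^{-2}$ by (A.3). Thus $|\Gamma_1-\Gamma_2|\le Cc^2L^2|\psi_2|$. Moreover $\|\psi_2\|_1\le C(1+K)$, by the Cauchy–Schwarz inequality.

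For $|t|>R_c$, equation (A.1) gives

$$
|\Gamma_1(t)-\Gamma_2(t)|\le\sum_{j=1}^2|\psi_j(t)|\,|\varphi_j(t)-\varphi_j(t+i)| .
$$

The last factor is the modulus of the transform of $(1-e^{-u})(f_{0j}+e_j)$. By Lemma 1(a) and (b), its $L^2$ norm on $|t|>R_c$ is at most $C(R_c^{-3/2}+c\sqrt L)\le CcL$. The $L^2$ norm of $\psi_j$ on that set is at most $CK/R_c$.

Combining the two ranges, $\|\Gamma_1-\Gamma_2\|_1\le C(1+K)c^2L^2$. The functions $p\,TE_j$ are continuous, so Fourier inversion completes the proof. ∎

### Proof of Theorem 2

**Step 1: the inefficiency densities.** Let $\epsilon=c/C_1$, with $C_1\ge1$ chosen below. Let $T$ solve $f_0(T)=\epsilon$. For small $c$, positivity, log-concavity and Assumption 1 give

$$
1\le T\le CL,\qquad f_0\ge\epsilon\ \text{ on }[0,T],\qquad f_0(T+x)\le\epsilon e^{-x/C}\ \text{ for }x\ge0 .
$$

Let $N$ be the smallest odd integer above $C_2L^4/\epsilon^2$, where $C_2\ge1$. Put $h=T/N$ and

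$$
p_l=\frac{\int_{lh}^{(l+1)h}f_0}{h\int_0^Tf_0},\qquad0\le l<N .
$$

Then $p_l\ge\epsilon$ and $h\sum_lp_l=1$. Also $|p_l-f_0|\le C\epsilon$ on the $l$-th cell, and $|p_l-p_{l-1}|\le Ch$. So Lemma 2 applies with $V=2(\|f_0\|_\infty+\|f_0'\|_1)$. Since $\log N\le3L$ for small $c$, we can choose $C_2$ so that the error in Lemma 2(c) is at most $\epsilon$.

Let $P_1,P_2,H$ be given by that lemma. Define $f_j$ on $[lh,(l+1)h)$ to be the coefficient of $z^l$ in $P_j$. By Lemma 2(b) and (c), each $f_j$ is a probability density and $\|f_j-f_0\|_\infty\le C\epsilon$. This $C$ does not depend on $C_1$, so we may choose $C_1$ to make the distance at most $c$.

Put $\delta=h/2$, so that $c^2/(CL^4)\le\delta\le c^2$. Since $\varphi_j(z)=P_j(e^{ihz})(e^{ihz}-1)/(iz)$, Lemma 2(a) gives

$$
e^{-i\delta z}\varphi_1(z)=\{\cos\delta z-i\sin(\delta z)H(e^{ihz})\}\,\varphi_2(z).\tag{A.7}
$$

The factor in braces is real for real $z$ away from its poles. Hence (A.2) holds.

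**Step 2: the noise laws.** Let $\nu_0,\nu_1,\nu_2$ be the densities with characteristic functions

$$
|\varphi_0|^2,\qquad|\varphi_2|^2,\qquad e^{-i\delta t}\varphi_1\overline{\varphi_2},
$$

respectively. All three are symmetric. Set $a_1=\delta$ and $a_2=0$. Then (A.1) holds with

$$
\psi_j=\Lambda\varphi_{\nu_j},\qquad j=1,2,\tag{A.8}
$$

for any function $\Lambda$. The choice $\Lambda=1$ already gives an equivalent pair in $\mathcal S(c,\infty)$, because the entire functions $\varphi_1,\varphi_2$ have only isolated zeros. We now choose $\Lambda$ so that both noise laws are nearly normal.

By Assumption 1, $\varphi_{g_0}/|\varphi_0|^2$ is a positive even Schwartz function. It is the transform of a real even Schwartz function $k$, and $k*\nu_0=g_0$. Let $s(x)=(2/\pi)(1+x^2)^{-2}$. This is a density with transform $(1+|t|)e^{-|t|}$. We have $|k|\le Cs$ and

$$
\frac{s(x)}{4(1+x'^2)^2}\le s(x-x')\le4(1+x'^2)^2s(x).
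$$

Consider the norm $\int(1+x^2)^2|\cdot|\,dx$, which is submultiplicative under convolution up to a factor of 4. In this norm, $f_j-f_0$ is $O(cL^5)$ by Step 1, and $f_0(\cdot+\delta)-f_0$ is $O(\delta)$. Hence $\nu_j-\nu_0$ is $O(cL^5)$. It follows that

$$
|k*\nu_j-g_0|\le CcL^5s,\qquad s*\nu_j\ge s/C .
$$

Take $\epsilon'=C_3cL^5$ with $C_3$ large, and set

$$
g_j=\frac{(k+\epsilon's)*\nu_j}{1+\epsilon'} .
$$

Each $g_j$ is even and nonnegative and has integral one. Also $\|g_j-g_0\|_\infty\le CcL^5\le\sqrt c$ for small $c$. The transforms have the form (A.8), with $0<\Lambda(t)\le Ce^{-|t|/2}$. Thus the two structures are equivalent, belong to $\mathcal S(c,\sqrt c)$, and satisfy $\|g_j'\|_2\le C$.

**Step 3: efficiency.** For $z\in D$ and small $c$,

$$
|1-e^{ihz}|\le h|z|\le C/(cN)\le N^{-1/2}.
$$

Lemma 2(a) therefore gives $|H(e^{ihz})|\le CT|z|/\sqrt N\le Cc|z|$. By (A.7), $|e^{\ell(z)}-1|\le Cc\delta|z|^2$, which is at most $1/2$ on $D$. Hence $|\ell(z)|\le Cc\delta|z|^2$.

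The claim about mean efficiency now follows from (A.5). From (A.6) and $|\Gamma_j|\le\Lambda$,

$$
\|\Gamma_1-e^{-\delta}\Gamma_2\|_1\le Cc\delta+Ce^{-R_c/2}\le Cc\delta .
$$

Fourier inversion gives the claim about $TE(y)$. ∎

### Proof of Theorem 3

**Upper bound.** Let $e=f-f_0$, $\gamma=\varphi_e/\varphi_0$ and $\eta=Z_n/E[Z_n]-1$. On $[0,2R_c]$ the function $\psi$ is positive, and

$$
Z_n=e^{iat}\psi|\varphi_0|^2\,\overline{(1+\gamma)}\,(1+\eta).
$$

On that interval $|E[e^{ity}]|\ge(1+t)^{-\beta-1}/C$ by Lemma 1(c). Hence $E|\eta(t)|^2\le C(1+t)^{2\beta+2}/n$.

If $|\eta(1)|\le1/2$, then

$$
\tilde a-a=\operatorname{Arg}(1+\eta(1))-\operatorname{Arg}(1+\gamma(1)).
$$

In every case, therefore, $|\tilde a-a|\le C(|\gamma(1)|+|\eta(1)|)$. Lemma 1(c) gives $|\gamma(1)|\le1/(10R)$.

Let $\mathcal E=\{|\eta(1)|\le1/(10R)\}$. Outside $\mathcal E$,

$$
|\hat a-a|\le|\tilde a-a|+\pi/R\le C|\eta(1)|\le CR|\eta(1)|^2 .
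$$

This part contributes at most $CR/n$ to the risk.

On $\mathcal E$ we have $|\tilde a-a|\le1/(3R)$. Then, for $t\in[R,2R]$,

$$
\operatorname{Arg}(e^{-i\tilde at}Z_n(t))=(a-\tilde a)t+\operatorname{Im}(\eta-\gamma)+O(|\gamma|^2+|\eta|^2).
$$

When $|\eta(t)|\le1/2$, this holds because the arguments of the three factors sum to less than $\pi$ in absolute value. When $|\eta(t)|>1/2$, the remainder dominates every other term. With $m(t)=\omega(t/R)/(Rt)$, it follows that on $\mathcal E$

$$
|\hat a-a|\le\Big|\int m\gamma\Big|+\Big|\int m\eta\Big|+C\int m|\gamma|^2+C\int m|\eta|^2 .
$$

We bound the four terms in turn.

- The first is at most $Cc/R$, by Lemma 1(d) applied to $m/\varphi_0$.
- The integral in the second is a centered sample mean. Since $\|p\|_\infty\le\|f\|_\infty\le C$, Plancherel's theorem bounds its variance by $Cn^{-1}\int m^2/|E[e^{ity}]|^2\,dt\le CR^{2\beta-1}/n$.
- The third is at most $C\|e\|_2^2\le Cc^2L$.
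- The fourth has expectation at most $CR^{2\beta+1}/n$.

The choice of $R$ gives $R^{2\beta+1}/n\le c^2+1/n$. Thus

$$
E|\hat a-a|\le C\{c/R+R^{\beta-1/2}n^{-1/2}+c^2L\}\le C\{r_n(c)+c^2L\}.
$$

**Lower bound.** We use the two-point bound (Tsybakov, 2009, Theorem 2.2). If two laws of a single observation have $\chi^2$ divergence at most $C/n$ and their frontiers differ by $\delta$, then the minimax risk is at least a constant times $\delta$.

Take $\psi(t)=(1+|t|)^{-\beta}$. This is a gamma scale mixture of Cauchy laws. With $a=0$ and $f=f_0$, it gives $p(y)\ge1/\{C(1+y^2)\}$. Consider an alternative with the same noise, frontier $\delta$ and inefficiency density $f$, and put $\Delta=f(\cdot+\delta)-f_0$. By Plancherel's theorem,

$$
\chi^2\le C\int\big(|\varphi_\Delta|^2+|\varphi_\Delta'|^2\big)(1+|t|)^{-2\beta}dt .
$$

First let $f=f_0$ and $\delta=n^{-1/2}$. Lemma 1(a) gives $|\varphi_\Delta|+|\varphi'_\Delta|\le C\delta$, so $\chi^2\le C/n$. This yields the lower bound $n^{-1/2}/C$, which also covers $r_n(c)$ when $nc^2\le1$.

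Next let $nc^2>1$. Put $r=(nc^2)^{1/(2\beta+1)}$ and $\delta=c/(C_4r)$. Let $q$ be the orthogonal projection, in $L^2[0,1/r]$, of $f_0(0)\mathbf 1_{[0,\delta)}$ on the polynomials of degree at most $\lceil\beta\rceil$. Extend $q$ by zero. By scaling, $\|q\|_\infty\le C\delta r$. For $C_4$ large and $c$ small,

$$
f=f_0(\cdot-\delta)+f_0(0)\mathbf 1_{[0,\delta)}-q
$$

is a density within $c$ of $f_0$.

The function $\Delta$ is supported in $[-1/r,1/r]$ and has $\|\Delta\|_1\le C\delta$. Its moments vanish up to order $\lceil\beta\rceil$. Hence

$$
|\varphi_\Delta|+|\varphi'_\Delta|\le C\delta\min\{1,|t/r|^{\lceil\beta\rceil}\},
$$

and $\chi^2\le C\delta^2r^{1-2\beta}\le C/n$. This yields the second term of $r_n(c)$.

Finally, take the equivalent pair (A.8) with $\Lambda=1$. By Lemma 1(c),

$$
|\psi_j(t)|\ge\tfrac9{16}|\varphi_0(t)|^2\ge(1+|t|)^{-2}/C\qquad(|t|\le2R_c).
$$

So both structures lie in $\mathcal M$ when $\beta\ge2$ and $\kappa$ is small. Every estimator has risk at least half their frontier difference under one of them. This yields $c^2/(CL^4)$. ∎

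### Proof of Theorem 4

**Part 1.** Let $c=\sup|f-f_0|$. Put $M(s)=E[e^{su}]$ and

$$
M_0(s)=E[e^{su_0}]=e^{\mu s+\sigma_u^2s^2/2}\,\frac{\Phi(\mu/\sigma_u+\sigma_us)}{\Phi(\mu/\sigma_u)} .
$$

The zeros of the complementary error function satisfy $|\arg z|\to3\pi/4$ (Fettis, Caslin and Cramer, 1973). So the zeros of $M_0$ satisfy $|\arg s|\to\pi/4$. Fix $R_0\ge40$ such that $M_0$ has no zero on $|s|=R_0$ and every zero outside this circle has $40^\circ\le|\arg s|\le50^\circ$.

*Step 1: small zeros remain with the inefficiency.* For real $s$, independence gives

$$
M(s)\,E[e^{-s\xi}]=e^{-a_0s+\sigma_v^2s^2/2}M_0(s).\tag{A.9}
$$

Both factors on the left are therefore finite for all real $s$. They extend to entire functions, and (A.9) holds on $\mathbb C$. In particular, the zeros of $M$ are among those of $M_0$, counted with multiplicity.

We may take $a_0=0$. As in Lemma 1(b), $\|f-f_0\|_1\to0$ as $c\to0$. So $P(u\le C)\ge1/2$ for small $c$. If $\bar m$ is a median of $\xi$, then $P(y\ge\bar m-C)\ge1/4$, which bounds $\bar m$ from above. Since $E[e^{-s\xi}]\ge e^{-s\bar m}/2$ for $s\ge0$, equation (A.9) gives

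$$
|M(s)|\le M(|s|)\le e^{C(1+|s|^2)} .
$$

Thus $M$ has order at most two. By the Cauchy–Schwarz inequality,

$$
|M(s)-M_0(s)|^2\le\|f-f_0\|_1\{M(2|s|)+M_0(2|s|)\}.
$$

For small $c$, Rouché's theorem shows that $M$ and $M_0$ have equally many zeros in $|s|<R_0$. They therefore have the same zeros there.

*Step 2: large zeros also remain.* Let $\mathcal Z$ be the set of zeros of the entire function $M_0/M$, with multiplicity. For $t\ge0$, put $q(t)=\log\{M_0(-t)/M(-t)\}$. Hadamard's factorization theorem, applied to $M_0$ and $M$, gives

$$
q'''(t)=2\sum_{s\in\mathcal Z}\operatorname{Re}\,(t+s)^{-3}.
$$

For $t\ge1$ we have $|M(-t)-M_0(-t)|\le c/t$ and $M_0(-t)\ge1/(Ct)$. Hence, for small $c$,

$$
|q(t)|\le Cc\qquad(t\ge1).\tag{A.10}
$$

Suppose that $\mathcal Z$ is nonempty, and let $r>R_0$ be its smallest modulus. For $0\le t\le r/10$ and $s\in\mathcal Z$, we have $34^\circ\le|\arg(t+s)|\le50^\circ$. Therefore $\operatorname{Re}(t+s)^{-3}\le-0.2\,|t+s|^{-3}$.

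All terms in $q'''$ are thus negative, and a zero of modulus $r$ alone gives $q'''(t)\le-0.3\,r^{-3}$. Consequently, the third difference of $q$ at the points $r/40,\,2r/40,\,3r/40,\,4r/40$ is at most $-0.3/40^3$. By (A.10), its absolute value is at most $8Cc$. For small $c$ this is a contradiction, whatever the value of $r$.

So $\mathcal Z$ is empty, and $q$ is a polynomial of degree at most two. By (A.10) it is constant, and $q(0)=0$. Hence $M=M_0$, and (A.9) gives the law of $\xi$.

**Part 2.** Let $f_0(u)=\lambda e^{-\lambda u}$, and let $\mathsf S$ be the shift $\mathsf Sk=k(\cdot-1)$. With $B=e^{1/\sigma_v^2}$, put

$$
Q(z)=\frac{1-\epsilon z+B\epsilon^2z^2}{1-\epsilon+B\epsilon^2}.
$$

Since $Bg_0(x)g_0(x-2)=g_0(x-1)^2$, the arithmetic–geometric mean inequality gives $Q(\mathsf S)g_0\ge0$. Take this as the density of $-v$.

For small $\epsilon$, we can write $1/Q(z)=1+\sum_{l\ge0}q_lz^l$ with $\sum_l|q_l|e^{\lambda l}=O(|\epsilon|)$. Since $\mathsf S^lf_0\le e^{\lambda l}f_0$, the function $f=Q(\mathsf S)^{-1}f_0$ equals $f_0\{1+O(\epsilon)\}$ uniformly, and it is a density.

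The two densities convolve to $g_0*f_0$, and each is within $C|\epsilon|$ of its benchmark. Finally, $\overline{TE}=\overline{TE}_0/Q(e^{-1})$, which has the stated expansion. ∎

### Proof of Proposition 1

Let $u_0\sim f_0$ and $v_0\sim g_0$. These and the auxiliary variables below are mutually independent.

(a) Let $B$ be Bernoulli with mean $\delta$. The choices

$$
(a,v,u)=(0,\ v_0,\ u_0+B)\qquad\text{and}\qquad(a,v,u)=(-\delta,\ v_0-B+\delta,\ u_0)
$$

give the same $y$. All densities are within $C\delta$ of their benchmarks.

(b) Let $B$ be Bernoulli with mean $2f_0(0)\delta$, let $S$ be a symmetric random sign, and let $U$ be uniform on $[0,\delta]$. Put $X=BS(u_0+U)$. The choices

$$
(a,v,u)=(0,\ v_0+X,\ u_0)\qquad\text{and}\qquad(a,v,u)=(\delta,\ v_0,\ \delta+u_0-X)
$$

give the same $y$. In the first, the conditional noise density is symmetric and within $C\delta$ of $g_0$. In the second, the inefficiency density equals $f_0(0)$ on $[0,\delta)$ and $f_0(\cdot-\delta)+O(\delta)$ beyond. It is therefore within $C\delta$ of $f_0$.

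In both cases take $\delta=\min(c,b)/C$. ∎

## Appendix B. Auxiliary results

### B.1 Transforms near a benchmark

**Lemma 1.** Let $f_0$ satisfy Assumption 1, and put $J=f_0(0)$. Let $f=f_0+e$ be a density on $[0,\infty)$ with $\|e\|_\infty\le c$, where $c$ is small. The following statements hold with constants that depend only on $A$.

- (a) We have $J\ge1/A$. For $\operatorname{Im}z\ge0$, $\varphi_{f_0}(z)=iJ/z+O(|z|^{-2})$. On the same half-plane, $\varphi_{f_0}'$ and the transform of $(1-e^{-u})f_0$ are $O((1+|z|)^{-2})$.
- (b) $\|e\|_1\le CcL$ and $\|e\|_2^2\le Cc^2L$.
- (c) There is $\rho>0$ such that, with $R_c=\rho/(cL)$,
$$
\Big|\frac{\varphi_e(z)}{\varphi_{f_0}(z)}\Big|\le\frac{1+|z|}{20R_c}\le\frac14\qquad(z\in D).
$$
On $D$, the function $(1-iz)\varphi_f(z)$ has a continuous logarithm that vanishes at zero and is bounded by $C$.
- (d) If $m$ is continuously differentiable, supported in $[r,2r]$, and satisfies $|m|+r|m'|\le B$, then $|\int m\varphi_e|\le CBc$.

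*Proof.* (a) Integrate by parts twice. The functions $uf_0$ and $(1-e^{-u})f_0$ vanish at zero, so their transforms have no term in $1/z$. Letting $z\to\infty$ in Assumption 1 gives $J\ge1/A$.

(b) Since $\int e=0$ and $f\ge0$,

$$
\|e\|_1=2\int e_-\le2\int\min(c,f_0)\le CcL .
$$

Also $\|e\|_2^2\le c\|e\|_1$.

(c) The first claim follows from $|\varphi_e|\le\|e\|_1$ and Assumption 1.

The function $k(z)=(1-iz)\varphi_{f_0}(z)$ is bounded above and away from zero on the closed upper half-plane. By (a), $k'/k$ is bounded and $k=J+O(1/|z|)$. So the argument of $k$ is bounded on a fixed half-disc, and outside that half-disc $k$ takes values in the right half-plane. Hence $\log k$ is bounded. Now add $\log(1+\varphi_e/\varphi_{f_0})$.

(d) We have $|\int m\varphi_e|=|\int e\varphi_m|\le c\|\varphi_m\|_1$. The Cauchy–Schwarz inequality with weight $1+r^2x^2$ and Plancherel's theorem give

$$
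\|\varphi_m\|_1^2\le\frac{2\pi^2}r\int\big(|m|^2+r^2|m'|^2\big)\le CB^2 .\qquad∎
$$

### B.2 Two nearly equal polynomials with a symmetric quotient

The next lemma is the core of Theorem 2. It deletes a random set of frequencies from a sequence and places the poles of a rational function at those frequencies. Random selection with unbiased reweighting is in the spirit of Maurey's method (Pisier, 1981).

We use the inequality of Freedman (1975). Suppose a martingale starts at zero, has increments bounded by $B$, and has conditional variances summing to at most $s^2$. Then its terminal value exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2s^2+2Bx)\}$.

We write $[z^l]F$ for the coefficient of $z^l$ in the power series of $F$.

**Lemma 2.** Let $N$ be a sufficiently large odd integer. Let $p_0,\dots,p_{N-1}$ be real numbers with

$$
|p_0|+\sum_{l=1}^{N-1}|p_l-p_{l-1}|\le V,\qquad\max_{1\le l<N}|p_l-p_{l-1}|\le V/\sqrt N .
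$$

There are real polynomials $P_1,P_2$, of degrees at most $N$ and $N-1$, and a rational function $H$ with the following properties. The constant $C$ is absolute.

- (a) $P_1=\{\frac{1+z}2+\frac{1-z}2H\}P_2$. The function $H$ is purely imaginary on the unit circle away from its poles, and $|H(z)|\le C\sqrt N\,|1-z|$ when $|1-z|\le N^{-1/2}$.
- (b) $P_1(1)=P_2(1)=\sum_lp_l$.
- (c) $|[z^l]P_j-p_l|\le CV(\log N)^2/\sqrt N$ for $0\le l<N$ and $j=1,2$. The coefficient $[z^N]P_1$ equals $[z^{N-1}]P_2$ times a number in $[0,C]$.

*Proof.* By scaling, assume $V=1$. Let $\zeta=e^{2\pi i/N}$. The indices $j,k$ range over the integers with absolute value less than $N/2$. For these,

$$
4|j|/N\le|1-\zeta^j|\le2\pi|j|/N .
$$

Write $p_l=\sum_k\alpha_k\zeta^{kl}$. Then $|\alpha_0|\le1$, and summation by parts gives $|\alpha_k|\le1/|k|$ for $k\ne0$.

**Step 1: the construction.** Let $I=\{j:|j|\ge\sqrt N\}$ and $\theta_j=|j|/N<1/2$. For positive $j\in I$, let $\xi_j$ be independent Bernoulli variables with means $\theta_j$. Set $\xi_{-j}=\xi_j$ and $X_j=\xi_j-\theta_j$. Define

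$$
w_j=\frac{\xi_j}{\theta_j},\quad\lambda_j=\frac{1-\xi_j}{1-\theta_j}\quad(j\in I),\qquad w_j=0,\quad\lambda_j=1\quad(j\notin I).
$$

Thus $w_j\lambda_j=0$ for every $j$. For $j\in I$,

$$
\frac{w_j-1}N=\frac{X_j}{|j|},\qquad\lambda_j-1=-\frac{X_j}{1-\theta_j}.\tag{B.1}
$$

Put

$$
P_2(z)=\sum_{l=0}^{N-1}\Big(\sum_k\lambda_k\alpha_k\zeta^{kl}\Big)z^l,\qquad H(z)=\frac1N\sum_jw_j\frac{1+\zeta^jz}{1-\zeta^jz},
$$

and define $P_1$ by the formula in (a). All coefficients are real, by the symmetry in $\pm j$.

Each pole of $H$ is simple and lies at a point $\zeta^{-j}$ with $w_j\ne0$. There $P_2(\zeta^{-j})=N\lambda_j\alpha_j=0$. Also $H(\infty)=-H(0)$. Hence $P_1$ is a polynomial of degree at most $N$, and

$$
[z^N]P_1=\tfrac12\{1+H(0)\}\,[z^{N-1}]P_2 .
$$

Each term of $H$ is purely imaginary on the unit circle. Since $w_0=0$ and $\lambda_0=1$, part (b) holds.

Since $E[w_j]\le1$, Markov's inequality shows that, with probability at least $1/2$,

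$$
0\le H(0)\le C,\qquad\sum_{j\in I}w_jj^{-2}\le C/\sqrt N.\tag{B.2}
$$

The fractions indexed by $j$ and $-j$ in $H$ sum to

$$
\frac{2(1-z^2)}{(1-\zeta^jz)(1-\zeta^{-j}z)} .
$$

If $j\in I$ and $|1-z|\le N^{-1/2}$, then $|1-\zeta^{\pm j}z|\ge3|j|/N$. So (B.2) implies the bound on $H$ in (a) and the last claim in (c).

**Step 2: a formula for the coefficients.** Modulo $z^N$,

$$
\frac1N\sum_j\frac{1+\zeta^jz}{1-\zeta^jz}\equiv1,\qquad P_2\equiv\sum_k\frac{\lambda_k\alpha_k}{1-\zeta^kz}.
$$

Since $2(P_1-P_2)=(1-z)(H-1)P_2$, it follows that, for $l<N$,

$$
2[z^l](P_1-P_2)=\frac1N\sum_{j,k}(w_j-1)\lambda_k\alpha_kK_l(j,k),\tag{B.3}
$$

where

$$
K_l(j,k)=[z^l]\frac{(1-z)(1+\zeta^jz)}{(1-\zeta^jz)(1-\zeta^kz)} .
$$

Let $d(j,k)$ be the distance from $j-k$ to $N\mathbb Z$. It is at least $\big||j|-|k|\big|$. For $j\ne k$, partial fractions give

$$
|K_l(j,k)|\le\frac{2(|1-\zeta^j|+|1-\zeta^k|)}{|\zeta^j-\zeta^k|}\le\frac{\pi(|j|+|k|)}{d(j,k)}.\tag{B.4}
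$$

For $l=0$ the bound holds because $K_0=1$.

The first $N$ coefficients of $(1-z)/(1-\zeta^kz)$ have absolute sum at most $1+2\pi|k|$. The coefficients of $(1+\zeta^jz)/(1-\zeta^jz)$ are bounded by 2. Hence, for all $j,k$,

$$
|K_l(j,k)|\le2(1+2\pi|k|).\tag{B.5}
$$

**Step 3: reduction to a martingale.** Call a random variable *admissible* if it has the form

$$
O(N^{-1/2})+\sum_{j\in I,\ j>0}X_jY_j,\qquad|Y_j|\le\frac{C\log N}j,
$$

where the first term is deterministic and $Y_j$ depends only on the $X_k$ with $0<k<j$.

By (B.1), $[z^l]P_2-p_l$ is admissible. We show that (B.3) is admissible too. Write $\lambda_k=1+(\lambda_k-1)$ and divide the sum into four groups.

*(i) The terms with $1$ in place of $\lambda_k$.* The inner sum $\sum_k\alpha_kK_l(j,k)$ is the $l$-th coefficient of

$$
\frac{1+\zeta^jz}{1-\zeta^jz}\,(1-z)\sum_{l'<N}p_{l'}z^{l'} .
$$

Its absolute value is therefore at most 2. The indices $j\notin I$ contribute a deterministic term of order $N^{-1/2}$. By (B.1), the remaining indices contribute $\sum_jX_jO(1/|j|)$.

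*(ii) The terms with $\lambda_k-1$, where $k\in I$ and $j\notin I$.* Here $|j|<|k|$. By (B.4),

$$
|K_l(j,k)|\le\frac{2\pi|k|}{|k|-|j|}\le2\pi(1+|j|).
$$

Thus $N^{-1}\sum_{j\notin I}|K_l(j,k)|\le C$, and this group contributes $\sum_kX_kO(1/|k|)$.

*(iii) The terms with $\lambda_k-1$, where $j,k\in I$ and $|j|\ne|k|$.* By (B.1) and (B.4), these can be collected as

$$
\sum_{j>k>0}X_jX_k\beta_{jk},\qquad|\beta_{jk}|\le\frac C{k(j-k)},
$$

with deterministic $\beta_{jk}$. Since $\sum_{0<k<j}1/\{k(j-k)\}\le C(\log N)/j$, this group is admissible.

*(iv) The terms with $\lambda_k-1$, where $j\in I$ and $k=\pm j$.* By (B.5), they equal $\sum_jX_j^2O(1/|j|)$ with deterministic coefficients. Since $X_j^2-E[X_j^2]=(1-2\theta_j)X_j$, the centered part is admissible.

Since $E[(w_j-1)(\lambda_j-1)]=-1$, the expectation of this group is

$$
-\frac1N\sum_{j\in I}\alpha_{-j}K_l(j,-j)-\frac1N\sum_{j\in I}\alpha_jK_l(j,j).
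$$

By (B.4), the first expression is at most $CN^{-1}\sum_{j\ne0}1/d(j,-j)\le C(\log N)/N$ in absolute value.

In the second expression, adding the indices $j\notin I$ changes the value by $O(N^{-1/2})$, by (B.5). For $l\ge1$,

$$
K_l(j,j)=(2l+1)\zeta^{jl}-(2l-1)\zeta^{j(l-1)} .
$$

Therefore

$$
\frac1N\sum_j\alpha_jK_l(j,j)=\frac{(2l+1)p_l-(2l-1)p_{l-1}}N=O(N^{-1/2}),
$$

by the assumed bound on the increments. For $l=0$ the value is $p_0/N$. This proves that (B.3) is admissible.

**Step 4: concentration.** The $2N$ variables considered in Step 3 are real, so we may replace each $Y_j$ by its real part. Each resulting martingale has increments at most $C(\log N)/\sqrt N$. Its conditional variances sum to at most

$$
C(\log N)^2\sum_{j\in I}\frac{\theta_j}{j^2}\le\frac{C(\log N)^3}N .
$$

By Freedman's inequality, for $C'$ large, it exceeds $C'(\log N)^2/\sqrt N$ in absolute value with probability at most $2N^{-2}$. All $2N$ bounds therefore hold together with (B.2) with probability at least $1/2-4/N>0$. Any such outcome satisfies (a), (b) and (c). ∎
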